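\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inte}{int}

\title{\large\bf A Curvature Criterion for Hidden Convexity\\ of Quadratic Mappings on Hilbert Space\thanks{{\bf\emph{Mathematics Subject Classification.}} 90C20, 90C22, 47A12, 52A30. {\bf\emph{Key words and phrases.}} Joint range, S-lemma, exact semidefinite relaxation, rank reduction, higher convexity.}}
\author{Claude}
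\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $W$ be the joint range of $m$ quadratic forms on the unit sphere of a real Hilbert space of dimension greater than $m$. We determine all closed sets $\Lambda\subset\R^m$, convex or not, such that $W+\Lambda=\conv W+\Lambda$ for every choice of the forms. They are the sets that nowhere bend convexly in two independent directions. For smooth $\Lambda$, dimension three is enough. The theorem has versions for complex spaces and for solutions of any prescribed rank. For nonhomogeneous quadratic mappings on the whole space, the same condition is sufficient when $\Lambda$ is stable under adding a convex cone with nonempty interior, and necessary when $\Lambda$ is a cone.
\end{abstract}

\section{Introduction}

Many exactness results for semidefinite relaxations rest on the convexity of a joint range (see \cite{Dines,Brickman,Polyak,PT}). Let $\HH\ne\{0\}$ be a Hilbert space over $\K=\R$ or $\mathbb{C}$, and put $\beta=\dim_\R\K$. For bounded self-adjoint operators $A_1,\dots,A_m$, write
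\[
Q(x)=(\langle A_1x,x\rangle,\dots,\langle A_mx,x\rangle),\qquad W=\{Q(x):\|x\|=1\}.
\]
For $r\ge1$, let $W_r$ be the set of convex combinations of $r$ points of $W$, and let
\[
k_r=r+\beta\,\frac{r(r+1)}2 .
\]
Thus $W_1=W$ and $k_1=\beta+1$. The following two theorems require nothing of the quadratic functions.

\begin{theorem}[\cite{AP,Barvinok}]\label{old1}
If $\dim\HH\ge r+2$ and $m\le k_r$, then $W_r$ is convex.
\end{theorem}

\begin{theorem}[\cite{Nguyen}]\label{old2}
Let $\HH$ be real, let $F:\HH\to\R^2$ be a quadratic mapping, not necessarily homogeneous, and let $\Lambda$ be the convex cone generated by two linearly independent vectors. Then $F(\HH)+\Lambda$ is convex.
\end{theorem}

The first contains Brickman's theorem \cite{Brickman} and sharpens the rank bound of \cite{Pataki}. The second gives the S-lemma, and has finite-dimensional precursors in \cite{TT,FO}. Both fail for larger $m$. Work on larger systems has therefore sought conditions on the functions; see, for instance, \cite{DGVP} and the recent papers \cite{HN,Peregudin}.

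Theorem \ref{old2} suggests another question. Its conclusion can be written as
\begin{equation}\label{id}
F(\HH)+\Lambda=\conv F(\HH)+\Lambda .
\end{equation}
This says that an inclusion $F(x)\in w-\Lambda$ is solvable whenever its relaxation is, and it makes sense for any set $\Lambda\subset\R^m$. Which sets have this property for \emph{all} quadratic mappings?

We answer the question for forms on the sphere by means of a local invariant $\ind(\Lambda)$, the largest number of independent directions in which $\Lambda$ bends convexly at one point. Suppose that $\Lambda$ is closed and that either $\dim\HH>m$, or $\Lambda$ is smooth and $\dim\HH\ge r+2$. Theorem \ref{main} shows that the following statements are equivalent.
\begin{itemize}
\item[(i)] $W_r+\Lambda=\conv W+\Lambda$ for all $A_1,\dots,A_m$.
\item[(ii)] $\ind(\Lambda)<k_r$.
\end{itemize}
For real $\HH$ and $r=1$, condition (ii) means that \emph{no tetrahedron meets $\Lambda$ while three of its faces miss $\Lambda$}. So the number of forms is irrelevant in itself, and exactness is decided by the curvature of the target. Theorem \ref{old1} is the case $\Lambda=\{0\}$.

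Theorem \ref{affine} treats nonhomogeneous mappings. If $\Lambda$ is closed and stable under adding a convex cone with nonempty interior, then $\ind(\Lambda)\le\beta$ implies \eqref{id} for every $F$ in every dimension. For closed cones the index condition is also necessary. Theorem \ref{old2} follows because every closed planar set has index at most one. Convex sets satisfying these criteria are cylinders over low-dimensional sets, so the new instances are nonconvex. We give several, including one with arbitrarily many quadratic functions.

The idea of reducing \eqref{id} to the parabolic images of lines comes from \cite{Nguyen}. Passing to the boundary of a face of the semidefinite cone is the usual method of rank reduction \cite{Pataki}, and the kernel map in our last topological step was used by Barvinok \cite{Barvinok}. The other tools are adapted from complex analysis and differential geometry. Lemmas \ref{cap} and \ref{slide} are real analogues of the continuity principle and of the local maximum property \cite{Slodkowski}. Lemma \ref{lef} is a variant of Gromov's Lefschetz theorem for partially convex domains \cite{Gromov}. We prove the forms that we need.

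\section{Preliminaries}

Throughout this section $C\subset\R^m$ is closed. A \emph{test function} for $C$ at $y\in C$ is a twice continuously differentiable function $\psi$, defined near $y$, such that
\[
\psi(y)=0,\qquad \nabla\psi(y)\ne0,\qquad \psi\le0\ \text{ on $C$ near $y$}.
\]
The \emph{index} $\ind(C)$ is the largest dimension of a subspace of $\nabla\psi(y)^\perp$ on which $\nabla^2\psi(y)$ is positive definite, over all such $y$ and $\psi$. It is $0$ if there are no test functions. Clearly $\ind(C)\le m-1$, and the index is preserved by invertible affine maps.

\begin{proposition}\label{basic}
Let $p\ge1$.
\begin{itemize}
\item[(i)] If each point of $C$ lies in a relatively open piece, contained in $C$, of an affine subspace of codimension $p$, then $\ind(C)\le p-1$.
\item[(ii)] If $C=\{g\le0\}$, where $0$ is a regular value of the smooth function $g$, then $\ind(C)$ is the largest number of positive eigenvalues of $\nabla^2g$ on $\nabla g^\perp$ at a zero of $g$.
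\item[(iii)] If $C$ is nonempty and convex, and its lineality space has codimension $p$, then $\ind(C)=p-1$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\psi$ be a test function at $y$. In (i), the direction space of the piece has codimension $p-1$ in $\nabla\psi(y)^\perp$, and $\nabla^2\psi(y)\preceq0$ on it. In (ii), the first and second order conditions for a constrained maximum give $g(y)=0$, $\nabla\psi(y)=c\nabla g(y)$ with $c>0$, and $\nabla^2\psi(y)\preceq c\nabla^2g(y)$ on $\nabla g(y)^\perp$. Moreover, $g$ is itself a test function.

In (iii), the upper bound follows from (i). Write $C=C'\times\R^{m-p}$, where $C'$ contains no line. There is a nonzero linear function $\ell$ with compact sublevel sets on $C'$. Maximize $\eta|y|^2-\ell(y)$ on $C'\cap\{\ell\le\min_{C'}\ell+1\}$. For small $\eta>0$, the last inequality is strict at a maximizer, and the gradient there is nonzero. Subtracting the maximum gives a test function with $p-1$ positive directions.
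\end{proof}

Fix a convex body $\Delta\subset\R^k$, $k\ge1$. If an affine map $L:\R^k\to\R^m$ is not injective, then
\begin{equation}\label{deg}
L(\Delta)=L(\partial\Delta),
\end{equation}
because every line meeting $\Delta$ meets $\partial\Delta$. Given an affine map $L$ and a point $z\in\R^m$, a \emph{pyramid over $\Delta$} is the set of points $(1-s)z+sL(u)$ with $s\in[0,1]$ and $u\in\Delta$. Its \emph{lateral surface} is obtained by restricting $u$ to $\partial\Delta$.

\begin{lemma}\label{cap}
The following statements are equivalent.
\begin{itemize}
\item[(i)] $\ind(C)\ge k$.
\item[(ii)] Some pyramid over $\Delta$ meets $C$, while its lateral surface misses $C$.
\item[(iii)] There are affine maps $L_j\to L$ such that all $L_j(\Delta)$ and $L(\partial\Delta)$ miss $C$, while $L(\Delta)$ meets $C$.
\end{itemize}
\end{lemma}

\begin{proof}
(i)$\Rightarrow$(ii). Take a test function $\psi$ at $y$, and identify $\R^k$ with a subspace of $\nabla\psi(y)^\perp$ on which $q(u)=\frac12\langle\nabla^2\psi(y)u,u\rangle$ is positive definite. After translating and dilating $\Delta$, we have $0\in\inte\Delta$ and $q\ge2$ on $\partial\Delta$. Choose $\nu$ with $\langle\nabla\psi(y),\nu\rangle=1$, and put $z=y+\delta^2\nu$ and $L(u)=y+\delta u-\delta^2\nu$. This pyramid contains $y$. Uniformly on its lateral surface,
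\[
\psi\big((1-s)z+sL(u)\big)=\delta^2\big(1-2s+s^2q(u)\big)+o(\delta^2)\ge\tfrac12\delta^2+o(\delta^2).
\]
So the lateral surface misses $C$ for small $\delta>0$.

(ii)$\Rightarrow$(iii). Let $s^*$ be the least $s$ for which $(1-s)z+sL(\Delta)$ meets $C$. Then $s^*>0$, and we let $s$ increase to $s^*$.

(iii)$\Rightarrow$(i). By \eqref{deg}, $L$ is injective. Choose $\rho>0$ with $\operatorname{dist}(L(\partial\Delta),C)>2\rho$. Choose an injective $L'=L_j$ with $\varepsilon:=\max_\Delta|L'-L|<\rho$. Every point of $\R^m$ is uniquely of the form $L'(u)+v$, with $v$ orthogonal to the plane $L'(\R^k)$. Consider the tube
\[
T=\{L'(u)+v:\ u\in\Delta,\ |v|\le\rho\}.
\]
Every point of $C\cap T$ has $v\ne0$ and $u\notin\partial\Delta$.

Take $u_0\in\Delta$ with $L(u_0)\in C$, and write $L(u_0)=L'(u_1)+v_1$. Then $|v_1|\le\varepsilon$, and the segment $L'([u_0,u_1])$ stays within $\varepsilon$ of $L(u_0)$. Hence $[u_0,u_1]$ misses $\partial\Delta$, and $u_1\in\Delta$. Thus $C\cap T$ contains a point with $|v|\le\varepsilon$.

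Choose $\eta>0$ with $\eta\max_\Delta|u|^2<\rho-\varepsilon$, and let $y$ maximize
\[
\psi=\eta|u|^2-|v|
\]
on $C\cap T$. Since $\psi(y)\ge-\varepsilon$, the point $y$ has $0<|v|<\rho$. It is therefore interior to $T$, and $\psi$ is smooth near it. Let $V$ be the $(k+1)$-dimensional space spanned by the directions of the plane and by the vector $v$ of $y$. The derivative of $\psi$ along $v$ is nonzero, so $\psi-\psi(y)$ is a test function. On $V$, its Hessian is positive semidefinite with kernel $\R v$. Hence the Hessian is positive definite on the $k$-dimensional space $V\cap\nabla\psi(y)^\perp$.
\end{proof}

When $\Delta$ is a triangle, Lemma \ref{cap} gives the tetrahedron criterion of the introduction. The next result lets us pass from the boundary of $\Delta$ to its interior.

\begin{lemma}\label{slide}
\begin{itemize}
\item[(i)] Let $\ind(C)\le k-1$, and let $L_t$, $0\le t\le1$, be a continuous path of affine maps such that every $L_t(\partial\Delta)$ misses $C$. If $L_0(\Delta)$ misses $C$, then so does $L_1(\Delta)$.
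\item[(ii)] Let $\ind(C)\le k-2$, and let $L$ be affine. If $L(\partial\Delta)$ misses $C$, then so does $L(\Delta)$.
\end{itemize}
\end{lemma}

\begin{proof}
If (i) failed, the first $t$ at which $L_t(\Delta)$ meets $C$ would give statement (iii) of Lemma \ref{cap}.

Suppose that (ii) fails. Then $L$ is injective, and we may assume $0\notin\Delta$. Form the tube $T$ about $L(\Delta)$ as above, with $\rho<\operatorname{dist}(L(\partial\Delta),C)$. If $\mu\rho^2>\max_\Delta|u|^2$, then $|u|^2-\mu|v|^2$ attains its maximum over $C\cap T$ in the interior of $T$. Its gradient there is nonzero and its Hessian has $k$ positive eigenvalues. Hence $\ind(C)\ge k-1$, a contradiction.
\end{proof}

We call a closed set \emph{smooth} if it is a $C^\infty$ submanifold without boundary, of any dimension, or an $m$-dimensional $C^\infty$ submanifold with boundary. All homology and cohomology groups have coefficients in $\mathbb{Z}/2$.

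\begin{lemma}\label{lef}
Let $C$ be smooth and nonempty, with $\ind(C)\le k-1$ and $k\ge2$. Let $A$ be an affine map from a Euclidean space $E$ to $\R^m$. Let $U\subset E$ be a bounded open convex set carrying a smooth proper function $f:U\to[0,\infty)$ with $\nabla^2f\succ0$. Put $\Omega=U\setminus A^{-1}(C)$.
\begin{itemize}
\item[(i)] $H_j(\Omega)=0$ for $j\ge k$.
\item[(ii)] Let $\Delta\subset U$ be a compact convex set of dimension $k$, with relative boundary $\partial\Delta$. If $\partial\Delta\subset\Omega$ and $\Delta\not\subset\Omega$, then $[\partial\Delta]\ne0$ in $H_{k-1}(\Omega)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $d$ be the distance to $C$. By the tubular neighbourhood theorem, there is $\varepsilon>0$ such that $d$ is smooth, with $|\nabla d|=1$, on the part of $\{0<d<2\varepsilon\}$ in a bounded neighbourhood of $A(U)$. Let $y$ be such a point, and let $y'$ be its nearest point in $C$. Then $d-d(y)$ is a test function at $y$ for the translate $C+y-y'$. Since also $\nabla^2d\,\nabla d=0$, the matrix $\nabla^2d(y)$ has at most $k-1$ positive eigenvalues. The same holds for the Hessian of $g=d\circ A$ on $U\cap\{0<g<2\varepsilon\}$.

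Choose a smooth convex nonincreasing function $\theta$ on $(0,\infty)$ that vanishes on $[\varepsilon,\infty)$ and tends to $+\infty$ at $0$. In case (ii), let $|v|$ be the distance to the affine hull $P$ of $\Delta$. In case (i), put $v=0$. For $\mu>0$, define on $\Omega$
\[
h=f+\mu|v|^2+\theta(g)+\ell .
\]
Here $\ell$ is linear, $|\ell|\le1$ on $U$, and $\ell$ is chosen by Sard's theorem so that $h$ is a Morse function. The sublevel sets of $h$ are compact. In its Hessian, the only term that may fail to be positive semidefinite is $\theta'(g)\nabla^2g$. So all Morse indices are at most $k-1$. Crossing a critical level attaches cells whose dimensions are the Morse indices \cite[\S3]{Milnor}. Hence, for every regular value $a$,
\begin{equation}\label{morse}
H_j(\Omega,\Omega_a)=0\quad(j\ge k),\qquad\text{where }\Omega_a=\{h\le a\}.
\end{equation}
Taking $a<-1$ proves (i).

For (ii), let $a_0$ be the maximum of $f+\theta(g)$ on $\partial\Delta$, and take a regular value $a\in(a_0+1,a_0+2)$. Then $\partial\Delta\subset\Omega_a$. On $\Omega_a$ we have $\mu|v|^2\le a_0+3$ and $g\ge\delta$, where $\delta>0$ is independent of $\mu$. Choose $y_0\in\Delta$ with $g(y_0)=0$. Since $g$ is Lipschitz, for large $\mu$ the orthogonal projection onto $P$ maps $\Omega_a$ into $P\setminus\{y_0\}$. It fixes $\partial\Delta$, which generates $H_{k-1}(P\setminus\{y_0\})$. Thus $[\partial\Delta]\ne0$ in $H_{k-1}(\Omega_a)$. By \eqref{morse}, this group injects into $H_{k-1}(\Omega)$.
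\end{proof}

\section{The main result}

We keep the notation of the introduction. By the spectral theorem,
\[
W_r=\{(\tr A_1X,\dots,\tr A_mX):\ X\succeq0,\ \tr X=1,\ \operatorname{rank}X\le r\}.
\]
Also $\conv W=\bigcup_rW_r$. Let $\Delta_r$ be the set of positive semidefinite matrices over $\K$ of order $r+1$ and trace one. It is a compact convex set of dimension $k_r$, and its relative boundary consists of its singular matrices. A linear isometry $J:\K^{r+1}\to\HH$ gives an affine map
\[
L_J(X)=(\tr J^*A_1JX,\dots,\tr J^*A_mJX).
\]
If $\dim\HH\le r$, then $W_{r+1}=W_r$. Otherwise,
\begin{equation}\label{frames}
L_J(\partial\Delta_r)\subset W_r,\qquad W_{r+1}=\bigcup_JL_J(\Delta_r).
\end{equation}

\begin{lemma}\label{flat}
If $\dim\HH>\max\{m,r\}$, there is an isometry $J_0$ with $L_{J_0}(\Delta_r)\subset W_r$.
\end{lemma}

\begin{proof}
Compress the operators to a subspace of dimension $m+1$. In it, choose a unit eigenvector $x$ of $A_1$ and a unit vector $y$ orthogonal to $x,A_2x,\dots,A_mx$. Then $\langle A_ix,y\rangle=0$ for every $i$. Let $J_0$ send the first two basis vectors to $x$ and $y$. The map $L_{J_0}$ does not depend on the entry $X_{12}$, so \eqref{deg} applies.
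\end{proof}

\begin{theorem}\label{main}
Let $\Lambda\subset\R^m$ be closed and $r\ge1$. Assume that $\dim\HH>m$, or that $\Lambda$ is smooth and $\dim\HH\ge r+2$. Then
\begin{equation}\label{exact}
W_r+\Lambda=\conv W+\Lambda\qquad\text{for all }A_1,\dots,A_m
\end{equation}
if and only if $\ind(\Lambda)<k_r$. For a closed set with $\ind(\Lambda)<k_r-1$, statement \eqref{exact} holds in every dimension, without smoothness.
\end{theorem}

\begin{proof}
Write $k=k_r$.

\emph{Necessity.} Suppose that $\ind(\Lambda)\ge k$. Then $m\ge k+1\ge r+2$, so $\dim\HH\ge r+2$ under either assumption. By Lemma \ref{cap}, some pyramid over $\Delta_r$, given by $L$ and $z$, meets $-\Lambda$ while its lateral surface does not. Extend $L$ linearly to all self-adjoint matrices of order $r+1$. Write $\HH=\K^{r+1}\oplus\HH'$ and define
\[
Q(x,x')=L(xx^*)+\|x'\|^2z .
\]
Then $\conv W$ is the pyramid. The set $W_r$ lies in the lateral surface, because a sum of $r$ matrices $xx^*$ is singular. Hence $0$ belongs to $\conv W+\Lambda$ but not to $W_r+\Lambda$.

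\emph{Sufficiency.} Let $w\notin W_r+\Lambda$ and $C=w-\Lambda$. Then $W_r\cap C=\emptyset$ and $\ind(C)\le k-1$. We show that $W_{r+1}\cap C=\emptyset$. This is enough: since $\ind(C)\le k_s-2$ for all $s>r$, Case 1 below then shows inductively that every $W_s$ misses $C$.

\medskip
\noindent{\bf Case 1:} $\ind(C)\le k-2$. There is nothing to prove if $\dim\HH\le r$. Otherwise apply Lemma \ref{slide}(ii) to each map $L_J$ in \eqref{frames}.

\medskip
\noindent{\bf Case 2:} $\ind(C)=k-1$ and $\dim\HH>m$. Here $m\ge k\ge r+1$, so $\dim\HH\ge r+2$. Any isometry $J$ can therefore be joined by a path of isometries to the $J_0$ of Lemma \ref{flat}. Along the path, the images of $\partial\Delta_r$ stay in $W_r$ and miss $C$. So does $L_{J_0}(\Delta_r)$. By Lemma \ref{slide}(i), $L_J(\Delta_r)$ misses $C$.

\medskip
\noindent{\bf Case 3:} $C$ is smooth and $\dim\HH\ge r+2$. Suppose that $W_{r+1}$ meets $C$. By compression we may assume $\HH=\K^{r+2}$. Let $E$ be the affine space of self-adjoint matrices of trace one, and put $A(X)=(\tr A_iX)_i$. The dimension of $E$ is
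\[
N=k_{r+1}=k+\beta(r+1)+1 .
\]
Set
\[
K=\Delta_{r+1},\quad U=\inte K,\quad S=\partial K,\quad Y=K\cap A^{-1}(C),\quad Z=Y\cap S .
\]
Since $W_r$ misses $C$, the compact set $Z$ lies in the open subset $O\subset S$ of matrices of rank $r+1$.

Let $\mathbb{P}$ be the projective space of $\K^{r+2}$, and define $\pi:O\to\mathbb{P}$ by $\pi(X)=\ker X$. Each fibre is the relative interior of a face of $K$ isomorphic to $\Delta_r$. Radial stretching about the centres of these faces identifies $O$ with a real vector bundle of rank $k$ over $\mathbb{P}$. Let $a$ generate $H^\beta(\mathbb{P})$, and recall that $a^{r+1}\ne0$. We construct two cohomology classes and multiply them.

\emph{The first class.} One of these faces, say $\Delta$, meets $Y$, while $\partial\Delta$ does not. Apply Lemma \ref{lef}(ii) to an open ball containing $K$. It gives $\alpha\in H^{k-1}(K\setminus Y)$ with nonzero restriction to $\partial\Delta$. Let $\tau\in H^k(K,K\setminus Y)$ be the coboundary of $\alpha$. The restriction of $\tau$ to $(O,O\setminus Z)$ defines a class in the compactly supported group $H^k_c(O)\cong\mathbb{Z}/2$. This class is nonzero on the fibre corresponding to $\Delta$, so it is the Thom class.

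\emph{The second class.} Poincar\'e--Alexander--Lefschetz duality \cite[Theorem VI.8.3]{Bredon} states that $\check H^j(B,B')\cong H_{N-j}(E\setminus B',E\setminus B)$ for compact sets $B'\subset B\subset E$. Taking $(B,B')=(Y\cup S,S)$ and using excision, we obtain
\[
\check H^{\beta+1}(Y,Z)\cong H_{N-\beta-1}(U,U\setminus Y)\cong H_{N-\beta-2}(U\setminus Y).
\]
Now $N-\beta-2=k+\beta r-1\ge k$. So the last group vanishes by Lemma \ref{lef}(i), with $f=-\log\det$. Hence the restriction of $\pi^*a$ to $Z$ extends to $Y$. \v Cech cohomology is the direct limit over neighbourhoods. We thus get an open neighbourhood $T$ of $Y$ in $K$ and a class $b\in H^\beta(T)$ such that $T\cap S\subset O$ and $b=\pi^*a$ on $T\cap S$.

\emph{The product.} By excision, we may form
\[
\omega=\tau\smile b^{r+1}\in H^{N-1}(T,T\setminus Y)\cong H^{N-1}(K,K\setminus Y).
\]
Its image in $H^{N-1}_c(O)$ is the product of the Thom class with $\pi^*a^{r+1}$. This is nonzero by the Thom isomorphism. Since $O$ is a connected open subset of the $(N-1)$-sphere $S$, the map $H_c^{N-1}(O)\to H^{N-1}(S)$ is an isomorphism. So $\omega$ has nonzero image in $H^{N-1}(S)$. But that image is the restriction of a class in $H^{N-1}(K)=0$. This contradiction completes the proof.
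\end{proof}

\begin{remark}\label{dim}
Neither assumption of Theorem \ref{main} can simply be dropped. If $\dim\HH=r+1$ and $Q(x)$ is the traceless part of $xx^*$, then $0\in\conv W\setminus W_r$. So \eqref{exact} fails for the smooth set $\{0\}\subset\R^{k_r}$, whose index is $k_r-1$.

For nonsmooth sets, no fixed finite dimension works for all $m$. Let $n\ge3$ and $0<c<1/n$. Identify the real symmetric $n\times n$ matrices of trace one with $\R^m$, where $m=n(n+1)/2-1$. Let $C$ consist of those whose second largest eigenvalue is at least $c$. For $X\in C$, let $e_1,e_2$ be orthonormal eigenvectors for the two largest eigenvalues, and note that $\lambda_1(X)\ge1/n>c$. By the min--max principle, $C$ contains all $X'$ near $X$ with $\langle X'e_1,e_2\rangle=0$ and $\langle X'e_2,e_2\rangle=\lambda_2(X)$. Hence $\ind(C)\le1$ by Proposition \ref{basic}(i). Yet $C$ misses $W=\{xx^T:\|x\|=1\}$ and contains $I/n\in\conv W$. Corners have a similar effect in complex analysis \cite{DF}. We do not determine the least dimension that suffices for all closed subsets of $\R^m$.
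\end{remark}

We now return to the setting of Theorem \ref{old2}. A \emph{quadratic mapping} $F:\HH\to\R^m$ has components $\langle A_ix,x\rangle+\operatorname{Re}\langle x,a_i\rangle+b_i$, with $a_i\in\HH$ and $b_i\in\R$. Its quadratic part is $Q$. An affine manifold is a translate of a $\K$-linear subspace, whose elements we call its directions. A \emph{cone} is a set invariant under positive dilations, and need not be convex. Finally, $\Lambda^\infty$ denotes the set of limits of sequences $t_jy_j$ with $y_j\in\Lambda$ and $t_j\downarrow0$.

\begin{theorem}\label{affine}
Let $\MM\subset\HH$ be an affine manifold, let $F:\HH\to\R^m$ be quadratic, and let $\Lambda\subset\R^m$ be closed with $\ind(\Lambda)\le\beta$. Assume one of the following.
\begin{itemize}
\item[(A)] $\Lambda+\Lambda_0\subset\Lambda$ for some convex cone $\Lambda_0$ with nonempty interior.
\item[(B)] $\dim\MM>m$, and $-\sum_jQ(h_j)\notin\Lambda^\infty$ for every nonempty finite family of nonzero directions $h_j$ of $\MM$.
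\end{itemize}
Then $F(\MM)+\Lambda=\conv F(\MM)+\Lambda$.

Conversely, if $\dim\MM\ge1$ and a closed cone $\Lambda$ satisfies this identity for every quadratic $F$, then $\ind(\Lambda)\le\beta$.
\end{theorem}

\begin{proof}
Let $w\notin F(\MM)+\Lambda$, and let $D$ be the complement of $C=w-\Lambda$. Then $F(\MM)\subset D$, and we must show that $\conv F(\MM)\subset D$. Put
\[
\Pi=\{(t,s)\in\K\times\R:\ |t|^2\le s\},\qquad \Pi_R=\Pi\cap\{s\le R^2\}.
\]
The body $\Pi_R$ has dimension $\beta+1$. Its boundary consists of a part of $\partial\Pi$ and the \emph{lid} $s=R^2$. For $x\in\MM$ and a direction $h\ne0$, consider the affine map
\[
L_h(t,s)=F(x)+F'(x)(th)+sQ(h).
\]
Since $L_h(t,|t|^2)=F(x+th)$, we have $L_h(\partial\Pi)\subset D$. We claim that
\begin{equation}\label{fill}
L_h(\Pi)\subset D.
\end{equation}

\noindent{\bf Case 1:} (A) holds. Then $D+\Lambda_0\subset D$. Fix $e\in\inte\Lambda_0$. For every affine map $L$,
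\begin{equation}\label{compact}
L(\partial\Pi_R)\subset D\quad\Longrightarrow\quad L(\Pi_R)\subset D .
\end{equation}
Indeed, $L(\partial\Pi_R)+\lambda e\subset D$ for all $\lambda\ge0$. If $y\in D$, then $L(\Pi_R)+\lambda e\subset y+\Lambda_0\subset D$ for large $\lambda$. So Lemma \ref{slide}(i) applies.

For $\varepsilon>0$, put $L^\varepsilon(t,s)=L_h(t,s)+\varepsilon se$. This map sends $\partial\Pi$ into $D$. On the lid,
\[
L^\varepsilon(t,R^2)=L_h(R,R^2)+\varepsilon R^2\big(e+O(1/R)\big),
\]
which lies in $D+\Lambda_0$ for large $R$. By \eqref{compact}, $L^\varepsilon(\Pi)\subset D$ for every $\varepsilon>0$.

Now fix $(t_0,s_0)\in\Pi$ and let $R^2=s_0+1$. Consider $L(t,s)=L_h(t,s)+\varepsilon(s-s_0)e$. On the lid it agrees with $L^{\varepsilon/R^2}$. For small $\varepsilon$, it also sends the compact set $\partial\Pi\cap\Pi_R$ into the open set $D$. By \eqref{compact}, $L_h(t_0,s_0)=L(t_0,s_0)\in D$.

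\medskip
\noindent{\bf Case 2:} (B) holds. Choose a direction $h_0\ne0$ orthogonal to the $m$ vectors $2A_ix+a_i$. Then $L_{h_0}$ is independent of $t$, so $L_{h_0}(\Pi)=L_{h_0}(\partial\Pi)\subset D$. Join $h_0$ to $h$ by a path of nonzero directions $h'$. On the lid, $L_{h'}=R^2(Q(h')+O(1/R))$, uniformly along the path. For all large $R$ these points miss $C$, since otherwise $-Q(h')\in\Lambda^\infty$ for some $h'$ on the path. Lemma \ref{slide}(i) now gives \eqref{fill}.

\medskip
By \eqref{fill}, $D$ contains the segment between any two points of $F(\MM)$. So for $0<\lambda<1$, the quadratic mapping
\[
(x,x')\longmapsto\lambda F(x)+(1-\lambda)F(x')
\]
sends $\MM\times\MM$ into $D$. Its image contains $F(\MM)$, and it inherits assumption (A) or (B). We may therefore repeat the construction with any weights. After $j$ steps with suitable weights, the image contains any prescribed convex combination of $j+1$ points of $F(\MM)$. Hence $\conv F(\MM)\subset D$.

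For the converse, let $\Lambda$ be a closed cone with $\ind(\Lambda)\ge\beta+1$, and let $\Delta$ be the unit ball of $\K\times\R$. By Lemma \ref{cap}, there is an affine map $L$ such that $-\Lambda$ meets $L(\inte\Delta)$ and misses $L(\partial\Delta)$. The map $\kappa(t,s)=(2t,s-1)/(s+1)$ sends $\partial\Pi$ into $\partial\Delta$ and $\inte\Pi$ onto $\inte\Delta$. Moreover, $G(t,s)=(s+1)L(\kappa(t,s))$ is affine. As $\Lambda$ is a cone, $-\Lambda$ misses $G(\partial\Pi)$ and meets $G(\Pi)=\conv G(\partial\Pi)$. Thus the identity fails for $F(x)=G(\langle x,h\rangle,|\langle x,h\rangle|^2)$, where $h\neq0$ is a direction of $\MM$.
\end{proof}

\begin{remark}
For $m=2$ the index condition is automatic. Case (A) then gives Theorem \ref{old2}. Case (B) with $\Lambda=\{0\}$ gives the extension of Polyak's theorem in \cite{CFM}: $F(\HH)$ is convex if $\dim\HH\ge3$ and some combination of $A_1,A_2$ is positive definite. The example $F(t)=(t,t^2)$, $\Lambda=\{0\}$ shows that some assumption like (A) or (B) is needed.

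The converse in Theorem \ref{affine} does not extend to all closed sets. A bounded quadratic mapping on $\MM$ is constant, so every $\Lambda$ with bounded complement satisfies the identity.
\end{remark}

Separation turns Theorem \ref{affine} into a theorem of the alternative for any number of functions. For $\Lambda=\Lambda_0=\R^2_+$ it suffices to take $y=0$ below, and a Slater point then yields the usual S-lemma.

\begin{corollary}
Let $\Lambda$ be closed, satisfy (A), and have $\ind(\Lambda)\le\beta$. For any quadratic $F$ and any affine manifold $\MM$, the following statements are equivalent.
\begin{itemize}
\item[(i)] There is no $x\in\MM$ with $F(x)\in-\inte\Lambda$.
\item[(ii)] For each $y\in\Lambda$ there is $\lambda\ne0$, nonnegative on $\Lambda_0$, such that $\langle\lambda,F(x)+y\rangle\ge0$ for all $x\in\MM$.
\end{itemize}
\end{corollary}

\begin{proof}
Fix $e\in\inte\Lambda_0$. Under (i), $-\varepsilon e\notin F(\MM)+\Lambda=\conv F(\MM)+\Lambda$ for all $\varepsilon>0$. Hence $\conv F(\MM)+y$ misses $-\inte\Lambda_0$, and separating these sets gives (ii). Conversely, if $F(x)\in-\inte\Lambda$, then (ii) fails at $y=-F(x)-\varepsilon e$ for small $\varepsilon>0$.
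\end{proof}

Theorem \ref{main} also identifies the nonlinear objectives for which rank $r$ always attains the value of the relaxation, in the sense of infima.

\begin{corollary}\label{outer}
Consider the property that $\inf_{W_r}\varphi=\inf_{\conv W}\varphi$ for all $A_1,\dots,A_m$.
\begin{itemize}
\item[(i)] Let $\dim\HH>m$. A lower semicontinuous $\varphi:\R^m\to\R\cup\{+\infty\}$ has this property if and only if $\ind(\{\varphi\le c\})<k_r$ for every $c\in\R$.
\item[(ii)] Let $\dim\HH\ge r+2$. A function $\varphi\in C^\infty(\R^m)$ has this property if and only if, wherever $\nabla\varphi\ne0$, the Hessian has fewer than $k_r$ positive eigenvalues on $\nabla\varphi^\perp$.
\end{itemize}
\end{corollary}

\begin{proof}
If the infima differ, choose $c$ strictly between them, taking a regular value in (ii). Then $\{\varphi\le c\}$ meets $\conv W$ and misses $W_r$. By Theorem \ref{main} and Proposition \ref{basic}(ii), the stated condition fails.

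Conversely, if the condition fails, then some set $\{\varphi\le c\}$ has index at least $k_r$. The construction in the necessity part of Theorem \ref{main} uses no smoothness. It makes $\conv W$ meet this set, and places $W_r$ in a compact set on which $\varphi>c$. So the infima differ.
\end{proof}

By Proposition \ref{basic}(iii), a nonempty closed convex set has index less than $k_r$ exactly when it is a cylinder over a set in at most $k_r$ dimensions. This explains the bounds on $m$ in Theorems \ref{old1} and \ref{old2}. We finish with three nonconvex instances.

\begin{corollary}
Let $\HH$ be real, and let $\Lambda\subset\R^3$ be a closed cone satisfying (A). Then \eqref{id} holds for every quadratic $F:\HH\to\R^3$ if and only if no linear function is negative on all of $\Lambda\setminus\{0\}$, or $\Lambda$ is empty.
\end{corollary}

\begin{proof}
Let $\Lambda\ne\emptyset$, and let $\psi$ be a test function at $y$ whose Hessian is positive definite on $\nabla\psi(y)^\perp$. Then $y=0$, because otherwise $\psi$ has a local maximum along the ray through $y$. For nonzero $u\in\Lambda$, we have $\psi(tu)\le0$ for small $t>0$. This forces $\langle\nabla\psi(0),u\rangle<0$. Conversely, if $\ell<0$ on $\Lambda\setminus\{0\}$, then $\ell(y)+|y|^2$ is such a test function at $0$. Now apply Theorem \ref{affine}.
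\end{proof}

\begin{corollary}
For $y\in\R^m$, $m\ge2$, let $\gamma(y)$ be the largest coordinate minus the second largest. For every quadratic mapping $F=(f_0,\dots,f_m)$ on a real Hilbert space,
\[
\inf_{x\in\HH}\big(f_0(x)+\gamma(f_1(x),\dots,f_m(x))\big)=\inf_{(y_0,y)\in\conv F(\HH)}\big(y_0+\gamma(y)\big).
\]
\end{corollary}

\begin{proof}
The sublevel sets of $y_0+\gamma(y)$ are affinely equivalent to the epigraph $\Lambda$ of $\gamma$. Since $\gamma$ is Lipschitz, $\Lambda$ satisfies (A). It remains to show that $\ind(\Lambda)\le1$. Otherwise some two-dimensional plane meets $\Lambda$ at an isolated point $(\gamma(y),y)$. This plane contains no vertical line. So there are a two-dimensional subspace $V\subset\R^m$ and a linear function $\ell$ with
\[
\gamma(y+u)>\gamma(y)+\ell(u)\qquad\text{for all small nonzero }u\in V.
\]
If the largest coordinate of $y$ is unique, then $\gamma$ is concave near $y$, which is a contradiction. Otherwise $\gamma(y)=0$. Restrict to $V$ the coordinate functions that are largest at $y$, and take their convex hull in $V^*$. If it is a polygon, then $\gamma(y+u)=0$ for small outer normals $u$ to its edges. These normals have a vanishing positive combination, so $\ell(u)\ge0$ for one of them, again a contradiction. If the hull is a segment or a point, use two opposite normals.
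\end{proof}

For $m=3$, this epigraph contains no affine subspace of codimension two. Indeed, every line in it has direction $(0,u)$ with $\gamma(u)=\gamma(-u)=0$, so $u$ is a multiple of $(1,1,1)$. The epigraph is therefore not a union of cylinders to which Theorem \ref{old2} applies.

\begin{corollary}
Let $T_1,T_2$ be bounded operators on a complex Hilbert space of dimension at least three, and let $W=\{(\langle T_1x,x\rangle,\langle T_2x,x\rangle):\|x\|=1\}\subset\mathbb{C}^2$. Then $f(W)=f(\conv W)$ for every entire function $f$ on $\mathbb{C}^2$.
\end{corollary}

\begin{proof}
The set $W$ is the joint range of four self-adjoint operators. By compression we may assume that $3\le\dim\HH<\infty$, so $f(W)$ is compact. Let $c$ be a regular value of $f$, and let $\psi$ be a test function for the smooth complex curve $C=f^{-1}(c)$. In a holomorphic parameter on $C$, the Laplacian of $\psi$ is nonpositive at the test point. This gives $\nabla^2\psi(v,v)+\nabla^2\psi(iv,iv)\le0$ for a nonzero tangent vector $v$. Hence $\ind(C)\le2<k_1$.

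By Theorem \ref{main}, $f(W)$ contains every regular value in $f(\conv W)$. An entire function has at most countably many critical values, and $f(\conv W)$ is connected. So either $f(\conv W)$ is a point, or the regular values are dense in it. In both cases $f(W)=f(\conv W)$.
\end{proof}

\end{document}
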